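# How Many Samples Must Be Kept? Memory Lower Bounds for Sample-Reusing Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation-based zeroth-order methods save queries by keeping earlier samples. ReLIZO allows the number $n$ of kept samples to be far below the dimension $d$. We prove that, when function values are noisy, every such method pays a superpolynomial price, even on convex quadratics.

Consider halving a quadratic of condition number $\kappa$ from values with independent multiplicative noise. With $d$ stored directions, $\tilde O(d^4\ln\kappa)$ queries suffice. A coordinate-free method that stores $n$ vectors needs $\Omega\big((\ln\kappa)^{\lfloor (d-1)/(2n+2)\rfloor}\big)$ queries, even with exact arithmetic and unlimited scalar memory. Polynomial complexity therefore requires $n=\Omega(d)$.

The obstruction extends to arbitrary randomized methods. With $d^{2-a}$ bits of memory, they need $\exp(d^{a/5})$ queries when $\ln\kappa=d^{a/2}$. Under bounded adversarial noise they need $\kappa^{\Omega(1)}$ queries over a wide range of $\kappa$. With exact values, in contrast, four stored vectors give polynomial complexity.

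## 1 Introduction

Zeroth-order (ZO) optimization minimizes a function from its values alone. Smoothing methods draw a few random directions, take a step and discard them [3]. Classical interpolation methods keep enough samples to span the space [2]. The first approach needs little memory, while the second can learn the geometry of the objective.

ReLIZO [1] aims to combine these advantages. It interpolates on $n\ll d$ samples and carries some of them into the next iteration, so its sample size is no longer tied to the dimension. This raises a question about all methods of this kind: **can a small set of samples, reused as cleverly as possible, do the work of a full interpolation set?**

We study the question on the simplest task where geometry matters, which is reducing an ill-conditioned convex quadratic by a factor of two. Values carry a small relative error, as they do when a least-squares loss is evaluated on a fresh minibatch. Full interpolation solves this task with a number of queries polynomial in $d$ and $\ln\kappa$. We show that a small set of samples cannot. Our contributions are as follows.

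**1) The sample size needed for polynomial complexity is $\Theta(d)$.** For coordinate-free methods storing $n$ vectors, every $2n+2$ dimensions cost another factor of $\ln\kappa$ (Theorem 3.4). The bound covers all reuse rules, gradient estimators, momentum schemes and line searches in this class.

**2) Nearly quadratic memory is necessary for every method.** We prove superpolynomial lower bounds for all randomized methods with $d^{2-a}$ bits, for any fixed $a>0$ (Theorem 3.6). This includes coordinate-wise updates and directions regenerated from random seeds.

**3) Noise is what makes stored samples valuable.** With exact values, four vectors already give polynomial complexity (Proposition 3.8). An arbitrarily small fixed noise level destroys this, while full interpolation remains efficient (Proposition 3.7).

## 2 Related Work

**Sample reuse.** Besides [1], recent work gives complexity guarantees for model-based methods [4] and designs new samples to complement stored ones [5]. Variable-metric random search learns a full preconditioner from function values [18]. These works give algorithms, and do not show how much must be stored.

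**Query lower bounds.** Lower bounds for ZO methods are known with noisy values [6] and with exact values [7, 8]. They allow unlimited memory, so they cannot distinguish a small sample set from a full one.

**Memory lower bounds.** Woodworth and Srebro [9] asked how memory limits convex optimization. For exact subgradient oracles, [10, 11, 12] prove query bounds that are superlinear but polynomial in $d$. Blanchard [13] obtains bounds polynomial in the inverse accuracy for feasibility problems with an adversarial separation oracle. For randomized methods, his bounds apply below roughly $d^{5/4}$ bits.

For streaming regression with subquadratic memory, Sharan, Sidford and Valiant [14] prove an $\Omega(d\log\log(1/\epsilon))$ sample bound and conjecture a polynomial dependence on conditioning. An $\Omega(d\log(1/\epsilon))$ bound appears in [15].

**Remarks.** We know of no earlier superpolynomial memory–query lower bound for minimizing a fixed convex function under independent noise. Our oracle returns a single noisy number, so we do not settle the problems posed in [9] and [14].

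The closest earlier work is [13], from which we take the idea of nested periods whose costs multiply. Charging memory for many robustly independent, nearly annihilated vectors originates in [10]. Quadratics with widely separated scales appear in [16, 17]. Our new ingredients are a masking oracle whose effect is hidden by the noise, and a drift estimate that holds for vectors of unlimited precision.

## 3 The Cost of a Small Sample Set

We consider
$$f(x)=\|x-x^*\|_A^2,\qquad I\preceq A\preceq\kappa I,\qquad f(0)=1,$$
where $\|x\|_A^2=x^\top Ax$ and $\kappa\ge2$ is known. The Euclidean norm is $|\cdot|$.

A run with $T\geq1$ queries *succeeds* if its last query satisfies $f(x)\le1/2$. A method *solves* the problem if it succeeds with probability at least $2/3$ for every such $f$ and every admissible oracle.

**Assumption 3.1 (oracle).** The noise is of one of two types.

- *Random noise of level $\eta\in(0,1]$.* A query returns $f(x)\xi$. The factors $\xi>0$ are independent copies of a fixed variable satisfying $\mathrm{TV}(\xi,e^t\xi)\le |t|/\eta$ for all real $t$.
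- *Bounded noise of level $\delta\in(0,1]$.* A query returns a number in $[e^{-\delta}f(x),e^{\delta}f(x)]$, which may depend on the history of the run.

Lognormal noise with logarithmic standard deviation $\eta$ has level $\eta$. For another example, take least squares with features $u\sim N(0,A)$ and labels $\langle u,x^*\rangle$. The loss on a fresh batch of size $\nu$ is $f(x)\chi^2_\nu/\nu$. This noise has level $\nu^{-1/2}$, because $\ln\chi^2_\nu$ has a unimodal density bounded by $\sqrt\nu$.

**Assumption 3.2 (memory).** The method is of one of two types.

- A *window-$n$ method* has $n$ vector registers, initially zero. It may overwrite a register with a fresh standard Gaussian vector, replace registers by linear combinations, read exact inner products of registers, and query any linear combination. Its choices are measurable functions of private randomness and all scalars seen so far. Only queries are counted.
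- An *$M$-bit method* keeps $M$ bits between queries. Its query is a function of this state, the time and a free read-only random string. Its next state may also depend on the answer.

ReLIZO with Gaussian or spherical directions and sample size $n$ has window $n+O(1)$. Random gradient methods, with or without momentum, have constant window. The $M$-bit model imposes no symmetry at all.

All proofs are in Appendix A.

### 3.1 Masking the Flat Directions

Fix an integer $1\le P<d$, and put $m=\lfloor(d-1)/P\rfloor$ and $\rho=\kappa^{1/P}$. Split
$$\mathbb R^d=H_1\oplus\dots\oplus H_{P+1}$$
orthogonally, with $\dim H_p=m$ for $p\le P$. Let $A$ act on $H_p$ as $\lambda_p=\rho^{P+1-p}$, and let $x^*$ be a unit vector in $H_{P+1}$.

Write $H_{>p}$ and $H_{\ge p}$ for the corresponding sums of layers. Let $\Pi_p$, $\Pi_{>p}$ and $\Pi_W$ be the orthogonal projections onto $H_p$, $H_{>p}$ and a subspace $W$. For $\delta\in(0,1]$, set
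$$\Gamma=\delta\sqrt{\rho/(64P)}.$$

A component of a query in a steep layer hides a much larger change in the flatter layers.

**Lemma 3.1.** *Let $x^{(0)}=x$, and let $x^{(p)}\in H_{>p}$ satisfy*
$$|\Pi_{>p}x^{(p-1)}-x^{(p)}|\le\Gamma\,|\Pi_px^{(p-1)}|,\qquad 1\le p\le P.\tag{1}$$
*Put $z=\sum_{p=1}^P\Pi_px^{(p-1)}$ and $\tilde x=z+x^{(P)}$. Then*
$$\|x-\tilde x\|_A\le\tfrac\delta8\|z\|_A,\qquad e^{-\delta/2}f(\tilde x)\le f(x)\le e^{\delta/2}f(\tilde x).$$
*If $x^{(P)}=0$, then $f(x)>1/2$.*

Our oracles choose $x^{(p)}$ in a small subspace $W_p\subset H_{>p}$, called a *cache*. To make progress, a method must force the last cache to change. We show that renewing one cache requires many renewals of the preceding one.

The resulting bounds transfer from bounded noise to random noise.

**Lemma 3.2.** *Fix one of the classes in Assumption 3.2 and a possibly random $f$. Suppose that, against some oracle with bounded noise $\delta$, every $T$-query method in the class succeeds with probability at most $\pi$. Under random noise of level $\eta$, every such method succeeds with probability at most $\pi+T\delta/\eta$.*

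### 3.2 Reusing a Window of Samples

For subspaces $L\subset H_{\ge p}$ and $W\subset H_{>p}$, consider the linear map $B$ on $\Pi_pL$ defined by
$$B\,\Pi_px=(I-\Pi_W)\Pi_{>p}x,\qquad x\in L.$$
Put $\Phi_p(L,W)=\|B\|_F^2$, or $\infty$ if no such map exists. This quantity is monotone in $L$. It measures how far $L$ reaches outside $W$, relative to its component in layer $p$. Also put
$$\psi_p=\ln(1+\Phi_p/d),\qquad \gamma=\ln\frac{m-n-1}{m-2n-1}.$$

**Lemma 3.3.** *Suppose $m\ge2n+2$, $\dim L\le n$ and $\Phi_p(L,W)<\infty$. Let $L^+\subset H_{\ge p}$ be a random subspace of dimension at most $n$. If its law is invariant under all orthogonal maps of $H_{\ge p}$ that fix $L$ pointwise, then*
$$\mathbb E\,\psi_p(L^+,W)\le\psi_p(L,W)+\gamma .$$

Applying this estimate at every layer gives the first main result.

**Theorem 3.4.** *Suppose a window-$n$ method solves the problem with $T$ queries. For every $P\ge1$ with $m\ge2n+2$:*

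*(a) under bounded noise of level $\delta$,*
$$T\ge\frac23\left(\frac1\gamma\ln\Big(1+\frac{\delta^2\kappa^{1/P}}{64Pd}\Big)\right)^{P};$$

*(b) under random noise of level $\eta$,*
$$T\ge\min\left\{\frac13\Big(\frac{\ln\kappa}{2P\gamma}\Big)^{P},\ \frac{\eta\,\kappa^{1/(4P)}}{24d}\right\}.$$

If $P\le d/(8n)$, then $m-2n-1\ge d/P-4n\ge d/(2P)$. In that case the theorem applies with
$$\gamma\le 2nP/d.\tag{2}$$

### 3.3 Reusing Arbitrary Information

A general method may store anything, so the symmetry in Lemma 3.3 is unavailable. We replace it by a tail bound strong enough to survive a union bound over all memory states.

Call $Y\subset H_{\ge p}$ *$r$-rich* if it contains vectors $v_1,\dots,v_r$ with
$$\operatorname{dist}\big(\Pi_{>p}v_i,\ \operatorname{span}_{l<i}\Pi_{>p}v_l\big)>2d^2|\Pi_pv_i|,\qquad 1\le i\le r.$$

**Lemma 3.5.** *Let $p\le P$, $m\ge16$ and $1\le r\le j\le m/4$. A uniformly random $j$-dimensional subspace of $H_{\ge p}$ is $r$-rich with probability at most $2^{1-rm/8}$.*

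**Theorem 3.6.** *Suppose an $M$-bit method, with $M\ge d$, solves the problem with $T$ queries. For an integer $P\ge1$, put*
$$K_0=\frac{d^2}{2\cdot10^4\,P^2M\ln\kappa}.$$

*(a) Under bounded noise of level $\delta$, if $\kappa^{1/P}\ge64d^5/\delta^2$, then $T\ge K_0^P$.*

*(b) Under random noise of level $\eta$,*
$$T\ge\min\left\{K_0^P,\ \frac{\eta\,\kappa^{1/(2P)}}{24d^{5/2}}\right\}.$$

### 3.4 Relationship with Full Interpolation and Exact Values

Two upper bounds, both obtained by standard techniques, show where the difficulty comes from.

**Proposition 3.7.** *With window $d$, or with $O(d^2\ln(d\kappa))$ bits, the problem can be solved using:*

- *$O(d^2\ln\kappa)$ queries under bounded noise $\delta\le c/d$, for an absolute constant $c>0$;*
- *$O\big(d^4\ln\kappa\cdot\ln(2d\ln2\kappa)\big)$ queries under random noise with mean $1$ and variance at most $2$.*

**Proposition 3.8.** *With exact values, a window-$4$ method solves the problem using $O(d^3\ln\kappa)$ queries.*

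## 4 Consequences

### 4.1 The Sample Size Must Be Linear in the Dimension

**Corollary 4.1.** *Consider a window-$n$ method that solves the problem under random noise.*

*(i) For fixed $d$, $\eta$ and $n\le(d-3)/2$, as $\kappa\to\infty$,*
$$T=\Omega\big((\ln\kappa)^{\lfloor(d-1)/(2n+2)\rfloor}\big).$$

*(ii) If $n\le d/8$, $\ln\kappa=d^3$ and $\eta\ge e^{-d^2}$, then $T\ge d^{\,2\lfloor d/(8n)\rfloor}$.*

Thus no family of methods with $n=o(d)$ has complexity polynomial in $d$ and $\ln\kappa$. By Proposition 3.7, $n=d$ suffices.

### 4.2 The Memory Must Be Nearly Quadratic

**Corollary 4.2.** *Fix $a\in(0,1]$ and $\beta\ge0$. Suppose a method with $n\le d^{1-a}$ or $M\le d^{2-a}$ solves the problem at noise level $d^{-\beta}$, and let $d\to\infty$. In (i) and (ii), assume $\ln\kappa/\ln d\to\infty$ and $\ln\kappa=d^{o(1)}$.*

*(i) Under bounded noise, $T\ge\kappa^{a/(5+2\beta)-o(1)}$.*

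*(ii) Under random noise, $T\ge\exp\big((\tfrac12-o(1))\sqrt{a\ln d\,\ln\kappa}\big)$.*

*(iii) Under random noise with $\ln\kappa=d^{a/2}$, we have $T\ge\exp(d^{a/5})$ for all large $d$.*

Table 1: Queries needed to halve a convex quadratic, in the ranges stated above.

| Memory | Values | Queries |
|---|---|---|
| Window 4 | exact | $O(d^3\ln\kappa)$ |
| Window $d$, or $O(d^2\ln(d\kappa))$ bits | bounded noise | $O(d^2\ln\kappa)$ |
| Window $d$, or $O(d^2\ln(d\kappa))$ bits | random noise | $\tilde O(d^4\ln\kappa)$ |
| Window $n$ | random noise | at least $(\ln\kappa)^{\Omega(d/n)}$ |
| $d^{2-a}$ bits | random noise | at least $\exp(\Omega(\sqrt{\ln d\ln\kappa}))$ |
| $d^{2-a}$ bits | bounded noise | at least $\kappa^{\Omega(1)}$ |

## 5 Conclusion, Limitations and Future Work

An interpolation estimator can be defined for any sample size. Under noise, however, coping efficiently with ill-conditioning requires $\Theta(d)$ stored vectors in the coordinate-free model, and nearly $d^2$ bits in general.

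**Limitations and future work.** Our bound polynomial in $\kappa$ uses history-dependent bounded noise. For independent noise we prove superpolynomial bounds, but not $\kappa^{\Omega(1)}$. Several queries evaluated on the same minibatch are not covered by the random noise model. We also do not know whether the exponent of order $d/n$ in Corollary 4.1 can be attained. Finally, these are worst-case results with large constants, and they do not conflict with the empirical savings reported in [1].

## A Proofs

### A.1 Proof of Lemma 3.1

Let $e_p=\Pi_{>p}x^{(p-1)}-x^{(p)}\in H_{>p}$. Telescoping gives $x-\tilde x=\sum_pe_p$. By (1),
$$\|e_p\|_A\le\sqrt{\lambda_{p+1}}\,|e_p|\le\Gamma\rho^{-1/2}\|\Pi_pz\|_A.$$
Cauchy–Schwarz now yields $\|x-\tilde x\|_A\le\Gamma\sqrt{P/\rho}\,\|z\|_A=\frac\delta8\|z\|_A$.

Since $f(\tilde x)=\|z\|_A^2+|x^{(P)}-x^*|^2$, we get
$$\big|\sqrt{f(x)}-\sqrt{f(\tilde x)}\big|\le\tfrac\delta8\sqrt{f(\tilde x)},$$
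which implies the second claim. If $x^{(P)}=0$, then $f(\tilde x)\ge1$, so $f(x)\ge(7/8)^2>1/2$. □

### A.2 Proof of Lemma 3.2

Run the method against the bounded-noise oracle, multiplying each answer by an independent copy of $\xi$. These factors can be regarded as part of the method's randomness. The modified method is therefore in the same class, and succeeds with probability at most $\pi$.

Couple this run with a run under random noise. As long as the two runs agree, their next answers have total variation distance at most $\delta/\eta$. They can therefore be coupled to differ with probability at most $T\delta/\eta$. □

### A.3 Proof of Lemma 3.3

Conditionally on its dimension, $(L+L^+)\cap L^\perp$ is uniformly distributed in $H_{\ge p}\cap L^\perp$. Its dimension is at most $n$. Hence we can couple $L^+$ with independent standard Gaussians $g_1,\dots,g_n$ in $H_{\ge p}$ so that
$$L^+\subset L+\operatorname{span}(g_1,\dots,g_n).$$

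Consider adding one Gaussian $g$ to a subspace $Y$. Suppose $\dim Y\le j\le m-3$, and that $\Phi=\Phi_p(Y,W)=\|B\|_F^2$ is finite. Write $\Pi_pg=u+w$, with $u\in\Pi_pY$ and $w\perp\Pi_pY$.

The map associated with $Y+\mathbb Rg$ agrees with $B$ on $\Pi_pY$ and sends $w$ to $(I-\Pi_W)\Pi_{>p}g-Bu$. So the new value of $\Phi$ is
$$\Phi'=\Phi+\frac{|(I-\Pi_W)\Pi_{>p}g-Bu|^2}{|w|^2}.$$
The vectors $u$, $w$ and $\Pi_{>p}g$ are independent. The numerator has mean at most $d+\Phi$, and $\mathbb E|w|^{-2}\le1/(m-j-2)$. Thus
$$\mathbb E(d+\Phi')\le(d+\Phi)\frac{m-j-1}{m-j-2}.$$
For $j=n,\dots,2n-1$, these factors multiply to $e^\gamma$. Monotonicity of $\Phi_p$ and Jensen's inequality finish the proof. □

### A.4 Proof of Theorem 3.4

Use the function of Section 3.1, and put
$$\ell=\ln(1+\Gamma^2/d)=\ln\Big(1+\frac{\delta^2\rho}{64Pd}\Big).$$

**The oracle.** Initially $W_0=\dots=W_P=\{0\}$. At each query, update $W_0$ to the span of the registers. Then, for $p=1,\dots,P$ in order, apply the following rule:

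> If $W_{p-1}$ was updated at this query and $\psi_p(W_{p-1},W_p)>\ell$, update $W_p\leftarrow\Pi_{>p}W_{p-1}$.

An update of $W_p$ resets $\psi_p$ to zero. After the updates, every cache has dimension at most $n$, and $\Phi_p(W_{p-1},W_p)\le\Gamma^2$ for all $p$.

For the query $x=x^{(0)}$, define $x^{(p)}=\Pi_{W_p}x^{(p-1)}$ and answer $f(\tilde x)$. Condition (1) holds, so by Lemma 3.1 this oracle has bounded noise $\delta$. The run cannot succeed unless $W_P$ is updated at least once.

**Updates are symmetric.** Fix $0\le p<P$. Condition on the entire history through a query at which $W_p$ was updated, or on the initial state. At that moment $W_p=\Pi_{>p}W_0$.

Let $O$ be an orthogonal map that is the identity on $H_1\oplus\dots\oplus H_p\oplus W_p$. It fixes all registers and the caches $W_0,\dots,W_p$ pointwise. It also commutes with $\Pi_l$ and $\Pi_{>l}$ for $l\le p$.

Replace every future Gaussian draw $u$ by $Ou$, which preserves the conditional law of the run. By induction over the operations, the following hold until the next update of $W_p$.

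- The registers, queries and caches $W_l$ with $l<p$ are replaced by their images under $O$.
- Inner products of registers and the update tests at levels $1,\dots,p$ are unchanged.
- The vectors $\Pi_lx^{(l-1)}$ for $l\le p$, and the vector $x^{(p)}$, are unchanged.
- The caches $W_p,\dots,W_P$ do not move. Hence $\tilde x$, the answers and the method's decisions are unchanged.

The next update of $W_p$, if there is one, therefore occurs at the same query, and its result is replaced by its image under $O$. Conditionally on this update occurring, its result satisfies the hypothesis of Lemma 3.3 at layer $p+1$.

**Counting updates.** Let $N_p$ be the number of updates of $W_p$, so that $N_0=T$. Let $\Delta_i$ be the change in $\psi_{p+1}(W_p,W_{p+1})$ caused by the $i$-th update of $W_p$, before any reset. Put $\Delta_i=0$ if that update does not occur. By Lemma 3.3,
$$\mathbb E\Delta_i\le\gamma\Pr(N_p\ge i).$$

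The potential starts at zero, stays nonnegative, and drops by more than $\ell$ at each reset. Hence $\sum_i\Delta_i\ge\ell N_{p+1}$, and so $\ell\,\mathbb EN_{p+1}\le\gamma\,\mathbb EN_p$. It follows that
$$\Pr(\text{success})\le\mathbb EN_P\le T(\gamma/\ell)^P.\tag{3}$$
This proves (a).

For (b), suppose $T$ is below both terms of the minimum, and take $\delta=8d\rho^{-1/4}$. Then $T\delta/\eta<1/3$, and in particular $\delta<1$. Since $P\le d$, we also have $\ell\ge\frac12\ln\rho$. The right side of (3) is then below $1/3$. By Lemma 3.2, the success probability is below $2/3$. □

### A.5 Proof of Lemma 3.5

Represent the subspace as the range of a standard Gaussian matrix with $j$ columns. Let $G_1$ be its $m\times j$ block in $H_p$, and let $G_2$ be the remaining block.

On this subspace, $G_2G_1^+$ maps $\Pi_pv$ to $\Pi_{>p}v$, where $G_1^+$ is the pseudoinverse. If the subspace is $r$-rich, Gram–Schmidt and Hadamard's inequality give
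$$\operatorname{vol}_r(\Pi_{>p}v_1,\dots,\Pi_{>p}v_r)>(2d^2)^r\operatorname{vol}_r(\Pi_pv_1,\dots,\Pi_pv_r).$$
It suffices to show that, with the stated probability, $G_2G_1^+$ expands $r$-dimensional volumes by at most $(2d^2)^r$.

Put $S=(G_1^\top G_1)^{-1}$ and $s=\lfloor m/4\rfloor$. By the Schur complement formula, an $r\times r$ principal minor of $S$ is the reciprocal of the Gram determinant of $r$ columns of $G_1$, projected orthogonally to the other columns. That determinant is a product of independent $\chi^2_\nu$ variables, with $\nu=m-j+1,\dots,m-j+r$.

Each such $\nu$ is at least $2s+1$, so
$$\mathbb E(\chi_\nu^2)^{-s}=\prod_{i=1}^s(\nu-2i)^{-1}\le1.$$
By Markov's inequality, a given minor exceeds $d^r$ with probability at most $d^{-rs}$. There are at most $d^r$ such minors. Their sum is therefore at most $d^{2r}$, except with probability $d^{-r(s-1)}\le2^{-rm/8}$.

This sum bounds the product of the $r$ largest eigenvalues of $S$. So $G_1^+$ expands $r$-volumes by at most $d^r$.

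Finally, $\mathbb Ee^{\|G_2\|_F^2/4}\le2^{d^2/2}$. Hence $\|G_2\|\le2d$, except with probability $e^{-d^2/2}\le2^{-rm/8}$. Combining the two bounds proves the lemma. □

### A.6 Proof of Theorem 3.6

Assume the hypothesis of (a), and suppose $T<K_0^P$. We construct an oracle against which the method succeeds with probability below $1/100$.

Since $K_0>1$, $M\ge d$ and $\ln\kappa\ge1$, we have $d>2\cdot10^4P^2$. Consequently $m\ge d/(2P)\ge10^4$ and $T\le d^P\le2^M$. Set
$$b=2\log_2\kappa,\qquad k=\lceil48M/m\rceil,\qquad K=\Big\lfloor\frac m{16kb}\Big\rfloor.$$
Using $k\le49M/m$ and $b\le3\ln\kappa$, we get $m/(16kb)\ge2K_0$. Thus
$$K\ge K_0,\qquad Kk\le m/4,\qquad Kk^2b\le km/16,\qquad 2d^2\sqrt k\le\Gamma.\tag{4}$$
The last inequality follows from $kP\le d/4$ and $\rho\ge64d^5/\delta^2$.

Rotate the instance of Section 3.1 by a uniformly random orthogonal map. Fix the method's random string.

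**The oracle.** For $0\le p\le P$, divide time into consecutive *$p$-blocks* of $K^p$ queries. There is only one $P$-block. At the start of each $p$-block, reset $W_p$ to $\{0\}$.

Within a block, caches only grow. The oracle also maintains linear maps $L_p:W_{p-1}\to W_p$, each of which is reset together with its domain.

A query $x$ enlarges $W_0$ to $\mathbb Rx$. Whenever $W_{p-1}$ gains a dimension, the oracle does the following.

1. It chooses $v$ in the new $W_{p-1}$, outside the old one, such that $\Pi_pv$ is orthogonal to the image of the old space under $\Pi_p$. This is achieved by subtracting a suitable old vector from the added vector.
2. If $\operatorname{dist}(\Pi_{>p}v,W_p)>2d^2|\Pi_pv|$, it adds $\Pi_{>p}v$ to $W_p$.
3. It sets $L_pv=\Pi_{W_p}v$ and extends $L_p$ linearly, keeping its old values.

The oracle *stops* if some $W_p$ with $1\le p<P$ reaches dimension $k$, or if $W_P$ becomes nonzero. From then on it answers exactly.

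Until it stops, it maintains quadratic forms $q_p$ on $W_p$, with $q_P=0$. To obtain $q_{p-1}$, write the form
$$y\mapsto\lambda_p|\Pi_py|^2+q_p(L_py)$$
as a matrix in the Gram–Schmidt basis of the vectors added to $W_{p-1}$. Then round each entry to the nearest multiple of $\delta/d$. As a cache grows, its old matrix entries do not change. The answer to the query $x$ is $1+q_0(x)$.

**The oracle is admissible.** The vectors chosen in step 1 form a basis of $W_{p-1}$, and their $H_p$-components are mutually orthogonal. Each satisfies $|\Pi_{>p}v-L_pv|\le2d^2|\Pi_pv|$. By Cauchy–Schwarz and (4),
$$|\Pi_{>p}y-L_py|\le\Gamma|\Pi_py|\qquad(y\in W_{p-1}).$$

Take $y\in W_p$. Put $x^{(l)}=y$ for $l\le p$, and $x^{(l)}=L_lx^{(l-1)}$ for $l>p$. This sequence satisfies (1). Let $z$ be as in Lemma 3.1. Applying that lemma with each $x^{(l)}$ in place of $y$ gives $|x^{(l)}|\le\frac98\|z\|_A$.

Each rounding changes a matrix by at most $k\delta/(2d)$ in operator norm. Therefore
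$$\big|q_p(y)-\|z\|_A^2\big|\le\frac{k\delta}{2d}\,P\Big(\frac98\Big)^2\|z\|_A^2\le\frac\delta4\|z\|_A^2.\tag{5}$$

For $p=0$, we have $f(\tilde x)=1+\|z\|_A^2$. By (5) and Lemma 3.1, the answer is within a factor $e^\delta$ of $f(x)$, and $f(x)>1/2$. Thus the oracle is admissible, and the run cannot succeed unless the oracle stops.

Since $\|z\|_A\le\frac87\|y\|_A$, inequality (5) also gives $0\le q_p(y)\le2\kappa|y|^2$. Every rounded entry therefore belongs to a fixed grid with at most $4\kappa d/\delta+1\le2^b$ elements.

**Stopping at a level $p<P$.** Fix a $p$-block and condition on $H_1,\dots,H_{p-1}$. Define a *code* to consist of a memory state and $K$ symmetric $k\times k$ matrices with entries in the grid. There are at most $2^{M+Kk^2b}$ codes.

Each code defines a replay of the block. Start the method from the given state and update $W_0,\dots,W_{p-1}$ as above. In the $i$-th $(p-1)$-block, read $q_{p-1}$ from the leading principal submatrix of the $i$-th given matrix. Compute the remaining forms and the answers from it. End the replay if one of these caches reaches dimension $k$.

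Let $Y$ be the sum of all spaces $W_{p-1}$ occurring in the replay. Then $\dim Y\le Kk$, and $Y$ depends only on the code and $H_1,\dots,H_{p-1}$. Enlarge it to dimension $Kk$ inside $H_{\ge p}$, using the same data.

Conditionally, $H_p$ is uniform in $H_{\ge p}$. By Lemma 3.5, $Y$ is $k$-rich with probability at most $2^{1-km/8}$.

Suppose the oracle stops at level $p$ in this block. Up to that moment, the actual run in the block is a prefix of one of the replays. The $k$ vectors that enlarged $W_p$ show that the corresponding $Y$ is $k$-rich. By a union bound, this event has probability at most
$$2^{M+Kk^2b+1-km/8}\le2^{1-2M},$$
where we used (4) and $km\ge48M$. Summing over at most $PT\le P2^M$ blocks gives $P2^{1-M}$.

**Stopping at level $P$.** We use the standard rotation-invariance argument for adaptive queries (compare [19]). Condition on $H_1,\dots,H_{P-1}$. Write $H_P=U^{-1}E$, where $E\subset H_{\ge P}$ is fixed and $U$ is a uniformly random orthogonal map of $H_{\ge P}$.

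Orthonormalize all vectors entering $W_{P-1}$ during the run, obtaining $e_1,e_2,\dots$. There are at most $Kk$ of them. Before stopping we have $W_P=\{0\}$, so the oracle uses $H_P$ only through the Gram matrix of the vectors $\Pi_Pe_i$.

Hence $e_{i+1}$ is determined by $Ue_1,\dots,Ue_i$. Given these images, $Ue_{i+1}$ is uniform on the unit sphere of their orthogonal complement. If necessary, continue the sequence by a fixed rule until it has $Kk$ vectors.

The image of its span under $U$ is then a uniformly random subspace. Stopping at level $P$ makes the span $1$-rich. By Lemma 3.5, this has probability at most $2^{1-m/8}$.

**Conclusion.** The success probability, averaged over the instance and the random string, is at most
$$P2^{1-M}+2^{1-m/8}<1/100.$$
This proves (a).

For (b), suppose $T$ is below both terms of the minimum, and take $\delta=8d^{5/2}\rho^{-1/2}$. Then $T\delta/\eta<1/3$, so $\delta<1$, and the hypothesis of (a) holds. By Lemma 3.2, the success probability is below $1/100+1/3<2/3$. □

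### A.7 Proof of Proposition 3.7

A window-$d$ method first draws and orthonormalizes $d$ vectors, which gives it a coordinate system. In either model, maintain a matrix $B$, initially $\kappa^{-1/2}I$, such that $G=B^\top AB\preceq I$. We have
$$f(Bz)=z^\top Gz-2h^\top z+1,\qquad h=B^\top Ax^*,\quad |h|\le1.$$

Query at $z=\pm e_i$ and $z=e_i+e_j$ for $i<j$. These values are below $6$, so the answers determine every entry of $G$ and $h$ up to $O(\delta)$. For small enough $c$, we obtain estimates with $\|\hat G-G\|\le0.01$ and $|\hat h-h|\le0.01$.

Update $B\leftarrow B(\hat G+0.1I)^{-1/2}$. If the old smallest eigenvalue of $G$ was $\mu$, the new eigenvalues lie in $[\mu/(\mu+0.11),\,1/1.09]$. Moreover,
$$\frac{\mu}{\mu+0.11}\ge1.02\min\{2\mu,3/4\}.$$

Since $\|B\|\le1$, its entries can be stored to accuracy $10^{-3}/(d\kappa)$ with $O(\ln(d\kappa))$ bits each. This rounding changes the eigenvalues of $G$ by less than $0.3\%$.

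After $\lceil\log_2\kappa\rceil$ rounds, $\frac34I\preceq G\preceq I$. Estimate $G$ and $h$ once more, and query $B\hat G^{-1}\hat h$. Since $|\hat G^{-1}\hat h-G^{-1}h|<0.04$, this query succeeds.

Under random noise, replace each answer by a median of means. Relative accuracy $O(c/d)$ with failure probability $\alpha$ costs $O(d^2\ln(1/\alpha))$ queries. Taking $1/\alpha$ to be three times the number of estimates gives the stated bound. The means may be rounded to $O(\ln 2d)$ bits and capped at a constant, so they fit in the stated memory. □

### A.8 Proof of Proposition 3.8

Put $g=Ax^*$. Exact values give
$$\langle u,g\rangle=\frac{f(-u)-f(u)}4,\qquad \langle u,Av\rangle=\frac{f(u+v)-f(u)-f(v)+1}2.$$
For a target $w\in\{g,Av\}$, apply the randomized Kaczmarz step [20] with Gaussian $u$:
$$y\leftarrow y+\frac{\langle u,w-y\rangle}{|u|^2}\,u.$$
Each step multiplies $\mathbb E|w-y|^2$ by $1-1/d$. For any fixed $C$, a total of $O(d^2\ln\kappa)$ queries thus computes $w$ to relative error $\kappa^{-Cd}$, with failure probability at most $1/(12d)$. This uses four registers, holding $u$, $y$, $v$ and an approximation to $g$.

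The identity $\prod_i(I-A/\mu_i)=0$, over the eigenvalues $\mu_i\ge1$ of $A$, shows that $x^*=\sum_{j<d}c_jA^jg$ with $|c_j|\le2^d$. The function $c\mapsto f(\sum_jc_jA^jg)$ is a quadratic determined by the moments $g^\top A^jg$ for $j<2d$.

Estimate these moments by repeated products. Minimize the estimated quadratic over the box $|c_j|\le2^d$, and evaluate the resulting vector by Horner's rule. This takes at most $3d$ products and amplifies errors by at most $\kappa^{O(d)}$. A large enough constant $C$ gives success. □

### A.9 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** For (i), take $P=\lfloor(d-1)/(2n+2)\rfloor$ in Theorem 3.4(b). For (ii), take $P=\lfloor d/(8n)\rfloor$ and use (2). The two terms of the minimum are at least $\frac13(16d^2)^P$ and $e^{d^2}/(24d)$. Both are at least $d^{2P}$.

**Corollary 4.2.** In the bit model we may assume $M=\lfloor d^{2-a}\rfloor\ge d$. If $P$ and $\ln\kappa$ are $d^{o(1)}$, then $K_0\ge d^{a-o(1)}$ in the bit model. In the window model, (2) gives $1/\gamma\ge d^{a-o(1)}$.

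For (i), apply part (a) of the relevant theorem with
$$P=\big\lfloor\ln\kappa/\ln(64d^{5+2\beta})\big\rfloor.$$
For (ii), apply part (b) with
$$P=\big\lfloor\tfrac12\sqrt{\ln\kappa/(a\ln d)}\big\rfloor.$$
For (iii), apply part (b) with $P=\lceil d^{a/5}\rceil$. The base of the first term is $\Omega(d^{a/10})$, and the second term is $\exp(\Omega(d^{3a/10}))$. Both terms exceed $\exp(d^{a/5})$ for large $d$. □
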